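# The Cost of Bandit-Based Nearest Neighbors in Every Symmetric Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit-based Monte Carlo optimization finds exact nearest neighbors from few coordinate-wise distance computations, provided that the distance is a sum of light-tailed terms. We determine how far the technique extends when the sum is replaced by an arbitrary symmetric norm and nothing is assumed about the data. To each norm we attach a function $\Gamma$, which measures its response when the level counts of a vector move by one standard deviation. Let $\Delta_i$ be the logarithm of the ratio between the $i$-th and $k$-th smallest distances. Given an index, we find the exact $k$ nearest of $n$ points in dimension $d$ with $\tilde O\big(n+kd+\sum_{i>k}\Gamma((1-\eta)\Delta_i)\big)$ computations, for any fixed $\eta\in(0,1)$. Over general coordinate metrics, $\tilde\Omega\big(\sum_{i>k}\Gamma(\Delta_i)\big)$ computations are necessary, whatever the index and the sampling rule. No symmetric norm beats the rate $\Delta^{-2}$, and every larger exponent occurs. In all of them, polylogarithmic cost per point suffices once the distance ratio exceeds a constant above 3.

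## I. Introduction

The Monte Carlo method rests on the fact that an average can be estimated from a few of its terms. Bagaria, Baharav, Kamath and Tse [1] combined this fact with multi-armed bandits to solve
$$\operatorname*{argmin}_{i\in[n]}\ \theta_i,\qquad \theta_i=\frac1d\sum_{j=1}^d\rho_j(x_{0,j},x_{i,j}),$$
the problem of finding the nearest neighbor of $x_0$. A *Monte Carlo box* estimates each $\theta_i$ from sampled coordinates, and a bandit algorithm decides which estimate to refine. If the terms are $\sigma$-sub-Gaussian, their algorithm BMO-NN spends about $\min\{d,\sigma^2/\mathrm{gap}^2\}$ coordinate-wise distance computations on each point. They close by asking which *non-additive* quantities admit a sequence of increasingly accurate estimators.

In this paper we answer that question, with matching bounds, for
$$\theta_i=\|z_i\|,\qquad z_i=\big(\rho_j(x_{0,j},x_{i,j})\big)_{j\in[d]},\tag{1}$$
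where each $\rho_j$ is a metric and $\|\cdot\|$ is any symmetric norm. Our estimators give confidence intervals but are not unbiased, which the bandit algorithm does not require.

We make no tail assumption. Some preprocessing of the dataset is then unavoidable, since one huge coordinate could hide in each point. We use an index that does not depend on the norm. Through the triangle inequality it locates the large coordinates of every $z_i$ up to a factor of 3 in size. The cost of the remaining uncertainty is a function $\Gamma$ of the norm and the relative gap $\Delta$, and we prove that no index and no algorithm does essentially better. The table evaluates this cost for $\Delta$ below a small absolute constant. We write $x\wedge y$ for $\min(x,y)$.

| Norm | Order of the cost per point |
|---|---|
| $\ell_p$, fixed $p<\infty$ | $d\wedge\Delta^{-2}$ |
| $\ell_p$, uniformly in $p$ | $d\wedge 3^p/(e^{p\Delta/2}-1)^2$ |
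| sum of the $h$ largest entries | $d\wedge d/(h\Delta^2)$ |
| Lorentz $\ell_{q,1}$, fixed $q\ge2$ | $d\wedge\Delta^{-q}$ |
| $\ell_\infty$ | $d$ (for all $\Delta<\ln3$) |

### A. Related work on coordinate sampling

LeJeune, Baraniuk and Heckel [2] prove a gap-dependent lower bound for an additive distance, two-valued coordinates and algorithms that sample uniformly. Ours is a worst-case bound over datasets with given gaps. It covers every symmetric norm, arbitrary adaptive probes and unlimited preprocessing. The model is a coordinate-wise version of the black-box model of Krauthgamer and Lee [3].

Herold et al. [4] sample coordinates according to differences between data points, obtaining approximate nearest neighbors in $\ell_p$ without reading the whole query. We also sample from pairwise differences. Their method compares distances, using the additivity of $\|\cdot\|_p^p$, whereas ours estimates them.

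### B. Related work on symmetric norms

The closest upper bound is the distance oracle of Deng, Song, Weinstein and Zhang [5]. It estimates all $n$ distances within $1+\epsilon$ in time $(d+n\cdot\mathrm{mmc}^2)\,\mathrm{poly}(1/\epsilon,\log nd)$. Here $\mathrm{mmc}$ is the maximum modulus of concentration of Błasiok et al. [6], and $\mathrm{mmc}^2\asymp d^{1-2/p}$ for $\ell_p$ with $p>2$. Deng et al. ask whether this dependence is necessary.

For a static dataset it is not. In near-linear space we replace $\mathrm{mmc}^2$ by $\Gamma$. This is never larger, up to $\mathrm{poly}(1/\epsilon,\log d)$ factors, and is often smaller by a power of $d$. Their oracle retains faster preprocessing and supports updates. Andoni et al. [7] achieve query time sublinear in $n$ for symmetric norms, with a superconstant approximation factor.

Several of our ingredients are borrowed. Estimating a norm through its level counts comes from [8], [6], and our estimator for a union of sets is that of Karp and Luby [9]. The factor 3 is familiar from routing through landmarks [10] and from Indyk's hard instances for $\ell_\infty$ [11]. Our definition of $\Gamma$ is a finite-population relative of the Hellinger modulus of Donoho and Liu [12].

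### C. Outline

Section II defines $\Gamma$ and constructs the Monte Carlo boxes. Section III applies them to exact and approximate search, and Section IV gives the lower bound. Section V discusses limitations and Section VI concludes. The longer proofs are in the Appendices.

## II. Monte Carlo Boxes for Symmetric Norms

### A. Background

The dataset $x_1,\dots,x_n$ may be preprocessed. Once the query $x_0$ arrives, one *call* returns one coordinate-wise distance $z_{i,j}$. We put $L=\lfloor\log_2d\rfloor+1$ and $\Lambda=C\ln(2nd/\delta)$ for a large absolute constant $C$. The notation $\tilde O$ hides absolute powers of $\Lambda$.

A norm is *symmetric* if it is invariant under permutations and sign changes. For $v\ge0$, let $v^*(b)$ be its $b$-th largest entry and $\mathrm{Top}_b(v)$ the positions of its $b$ largest entries, with ties broken by position. Its *counting function* is $F_v(s)=\#\{j:v_j>s\}$ for $s\ge0$. For $\alpha,\beta\ge1$,
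$$F_u\le\alpha F_v+\beta F_{v'}\quad\Longrightarrow\quad\|u\|\le\alpha\|v\|+\beta\|v'\|.\tag{2}$$
Indeed, the $h$ largest entries of $u$ sum to $\int_0^\infty h\wedge F_u$, which is at most the corresponding sum for $\alpha v^*+\beta v'^*$. By Ky Fan's dominance theorem [13], these inequalities for all $h$ imply the inequality in every symmetric norm.

### B. The modulus of a norm

A count $F$ fluctuates by about $\sqrt F$ under resampling, so $\sqrt F$ fluctuates by about 1.

**Definition.** Vectors $z,z'\ge0$ are *$\ell$-close* if they agree outside a family of disjoint blocks $S\subseteq[d]$, each satisfying the following.

1. $|S|\ge\ell$.
2. All entries of $z_S$ and $z'_S$ lie in an interval $[\sigma_S,3\sigma_S]$ with $\sigma_S>0$.
3. For every $s$, the counts $F=F_{z_S}(s)$ and $F'=F_{z'_S}(s)$ obey
$$\big|\sqrt{F'}-\sqrt F\big|\le1,\qquad\big|\sqrt{|S|-F'}-\sqrt{|S|-F}\big|\le1.$$

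Let $\omega(\ell)$ be the supremum of $\ln(\|z'\|/\|z\|)$ over nonzero $\ell$-close pairs, and set
$$\Gamma(\Delta)=\max\{\ell\in[d]:\omega(\ell)>\Delta\},\qquad\max\emptyset=0.$$
Both functions are nonincreasing.

**Lemma 1.** *For every symmetric norm and $\ell\in[d]$, we have $1/(3\sqrt\ell)<\omega(\ell)\le\ln3$. Hence $\Gamma(\Delta)\ge d\wedge\lfloor1/(9\Delta^2)\rfloor$, and $\Gamma(\Delta)=0$ for $\Delta\ge\ln3$.*

*Proof.* Close vectors satisfy $z'\le3z$. For the lower bound, take one block of $\ell$ coordinates with $x$ entries equal to 3 and the rest equal to 1, and put zeros elsewhere. Let $x$ increase through the numbers $r^2$ and $\ell-r^2$, for integers $0\le r\le\sqrt\ell$. Consecutive vectors are $\ell$-close, and the norm triples in at most $3\sqrt\ell$ steps. ∎

The next proposition, proved in Appendix C, yields the table above. Let $\psi(\ell)=\sup_u\|u\|/\|u^{\oplus\ell}\|$, where $u^{\oplus\ell}\in\mathbb R^d$ consists of $\ell$ disjoint copies of $u$.

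**Proposition 1 (Evaluating the modulus).** *For $\ell\in[d]$ the following hold with absolute constants.*

- *(a) For $\ell_p$ with $1\le p<\infty$, $e^{p\omega(\ell)/2}-1=\Theta(\sqrt{3^p/\ell})$. For $\ell_\infty$, $\omega(\ell)=\ln3$.*
- *(b) For the sum of the $h$ largest entries, $\omega(\ell)=\Theta\big(1\wedge\sqrt{d/(h\ell)}\big)$.*
- *(c) For the Lorentz norm $\int_0^\infty F_z^{1/q}$ with $q\ge2$, $\omega(\ell)=\Theta(\ell^{-1/q})$.*
- *(d) For every symmetric norm, $\omega(\ell)\le2\sqrt{3\psi(\ell)}$ and $\Gamma(\Delta)=O(\mathrm{mmc}^2\Delta^{-4}\log^3 2d)$.*

### C. Locating the large coordinates

Let $D_{ir}=(\rho_j(x_{i,j},x_{r,j}))_{j\in[d]}$. Our index stores each $D_{ir}$ in sorted order, using $O(n^2d)$ words. Section III-B reduces this size. The triangle inequality gives, coordinate by coordinate,
$$z_i\le z_r+D_{ir},\qquad D_{ir}\le z_i+z_r.\tag{3}$$

To *test* arm $i$ on a set $S$, we sample $\Theta(\Lambda)$ coordinates of $S$ uniformly and return the value $\hat t$ one eighth of the way down the sorted sample. By Chernoff's bound, with probability at least $1-e^{-\Lambda}$:

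- **(T1)** $\hat t\ge t$ whenever at least a quarter of $S$ has $z_{i,j}\ge t$;
- **(T2)** at least $|S|/16$ coordinates have $z_{i,j}\ge\hat t$.

> **Algorithm 1: Cover$(b)$**
>
> All arms start active. Repeat the following round while some arm is active.
>
> 1. Draw a list of $2L$ references independently and uniformly from the active arms. Read their vectors $z_r$ in full, and let $\mu$ be their coordinate-wise minimum.
> 2. Test each active arm $i$ on the following sets, and let $t_i$ be the largest value returned:
>    - $[d]$;
>    - $\mathrm{Top}_b(D_{ir})$, for each reference $r$;
>    - $\mathrm{Top}_{b'}(\min_{r\in R}z_r)$, for each nonempty prefix or suffix $R$ of the list and each $b'\in\{b,2b,4b,\dots\}\cap[d]$.
> 3. If $\mu^*(b)\le t_i$ and $D_{ir}^*(b)\le2t_i$ for all references $r$, deactivate $i$ with threshold $t_i$ and cover $U_i=\mathrm{Top}_b(\mu)\cup\bigcup_r\mathrm{Top}_b(D_{ir})$.

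**Lemma 2.** *With probability at least $1-\delta/(2L)$, Cover$(b)$ finishes in $\tilde O(n+d)$ calls and time, and for every $i$:*

- ***(C1)*** *$z_{i,j}\le3t_i$ for all $j\notin U_i$;*
- ***(C2)*** *at least $b/16$ entries of $z_i$ are at least $t_i$.*

*Proof.* For (C1), apply (3) to the reference attaining $\mu_j$. Every tested set has size at least $b$, so (T2) gives (C2).

We claim that a uniformly random active arm is deactivated in a round with probability at least $1/(4L+2)$. Draw $r_0,\dots,r_{2L}$ independently from the active arms. For each position $p$, imagine running the round for $r_p$, with the other $2L$ draws in order as references. Call its threshold $t^{(p)}$. Each of these experiments has the distribution in the claim. With probability at least $1/2$ all their tests succeed. It suffices to show that a position $p$ with the largest threshold $t=t^{(p)}$ is then deactivated.

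Fix $p'\ne p$ and write $D=D_{r_pr_{p'}}$. By (3), at each coordinate of $\mathrm{Top}_b(D)$ one of the two arms has an entry at least $D^*(b)/2$. One arm does so on half of this set. By (T1), $D^*(b)\le2\max(t^{(p)},t^{(p')})=2t$.

Next let $s=\mu^*(b)$ in experiment $p$. At least $L$ positions lie on one side of $p$. Suppose they precede it; otherwise use suffixes. For $0\le g\le L$ put
$$C_g=\{j:z_{r_{g'},j}\ge s\text{ for all }g'<g\}.$$
Then $|C_0|=d<2^L$ and $|C_L|\ge b\ge1$, so $|C_{g+1}|\ge|C_g|/2$ for some $g<L$. The list $r_0,\dots,r_{g-1}$ is a prefix in experiment $g$. That experiment therefore tests a superset of $C_g$ of size at most $2|C_g|$. By (T1), $s\le t^{(g)}\le t$, proving the claim.

After $(4L+2)\Lambda$ rounds the expected number of active arms is at most $ne^{-\Lambda}$. Each round costs $\tilde O(n+d)$. A union bound over the tests finishes the proof. ∎

### D. Confidence intervals

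Run Cover$(2^a)$ for $a=0,\dots,L-1$. Fix an arm and drop its index, writing $t_a,U_a$ for its thresholds and covers. Replacing $t_a$ by $\max_{a'\ge a}t_{a'}$ preserves (C1) and (C2), so we take $t_a$ nonincreasing. Set $t_{-1}=\infty$, $t_L=0$ and $U_L=[d]$. Then
$$F_z=\sum_{a=0}^LF_a,\qquad F_a(s)=\#\{j:\ z_j>s,\ 3t_a<z_j\le3t_{a-1}\}.$$
Every coordinate counted by $F_a$ lies in $U_a$, which is a union of at most $2L+1$ sets of size at most $2^a$.

Given a budget $\ell\in[d]$ and $\eta\in(0,1)$, put $m=\lceil2^{18}L^2\Lambda\ell/\eta^2\rceil$.

- If $2^a\le m$, read all of $U_a$. Set $\hat F_a=F_a$ and $\tau_a=0$.
- Otherwise draw $m$ uniform samples from each set $V$ making up $U_a$. Give a sample weight $|V|/m$ if it lies in no earlier set, and weight 0 if it does. Let $\hat F_a(s)$ be the total weight of the samples counted by $F_a(s)$, and set $\tau_a=2^a\Lambda/m$.

The box returns the sorted vector $y_{i,\ell}$ whose counting function is
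$$G(s)=\Big\lceil\max\Big\{\sum_{a=0}^L\Big(\sqrt{\hat F_a(s)}-\sqrt{\tau_a}\Big)_+^2,\ \max_{a\ge0:\,t_a>s}\frac{2^a}{16}\Big\}\Big\rceil\wedge d.\tag{4}$$
This takes $\tilde O(\ell/\eta^2)$ calls and time, with the vector written as a list of values and multiplicities.

**Theorem 1 (Universal Monte Carlo boxes).** *For every dataset and query, with probability at least $1-\delta$, the covers cost $\tilde O(n+d)$ and*
$$\|y_{i,\ell}\|\le\theta_i\le e^{(1+\eta)\omega(\ell)}\|y_{i,\ell}\|$$
*holds simultaneously for all arms $i$, all budgets $\ell\in[d]$ and all symmetric norms.*

The proof is in Appendix A. It shows that the entries guaranteed by (C2) leave enough room to realize all the sampling errors in one vector $\ell$-close to $y_{i,\ell}$.

## III. The Nearest Neighbor Algorithm

### A. Exact nearest neighbors

We insert these boxes into the confidence-bound scheme of [1]. The algorithm does not need to know $\omega$.

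> **Algorithm 2: Exact $k$-NN**
>
> Compute the covers. Give each arm the budget $\ell=1$ and the lower bound $\|y_{i,1}\|$. Until $k$ arms have been output:
>
> 1. Select the remaining arm with the smallest lower bound.
> 2. If it has been evaluated exactly, output and remove it.
> 3. Otherwise double its budget $\ell$. Its new lower bound is $\|y_{i,\ell}\|$ if $\ell\le d$, and the exact value $\theta_i$ if $\ell>d$.

Order the distances as $\theta_{(1)}\le\dots\le\theta_{(k)}<\theta_{(k+1)}\le\dots\le\theta_{(n)}$. For $i>k$ define the relative gap $\Delta_i=\ln(\theta_{(i)}/\theta_{(k)})\in(0,\infty]$.

**Theorem 2 (Upper bound).** *With probability at least $1-\delta$, Algorithm 2 returns the exact $k$ nearest neighbors using*
$$\tilde O\Big(\eta^{-2}\Big[n+kd+\sum_{i=k+1}^n\Gamma\big((1-\eta)\Delta_i\big)\Big]\Big)$$
*calls. The same bound holds for its running time, apart from $O(\log2d)$ norm evaluations per arm.*

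*Proof.* Work on the event of Theorem 1. An arm is output only when its exact distance is at most every remaining lower bound, so the output is correct.

While the algorithm runs, some remaining arm has lower bound at most $\theta_{(k)}$. If the $i$-th nearest arm, $i>k$, is selected at budget $\ell$, its lower bound is therefore at most $\theta_{(k)}$. This gives $(1+\eta)\omega(\ell)\ge\Delta_i$, and so $\ell\le\Gamma((1-\eta)\Delta_i)$. The budgets of each arm form a geometric sequence, and those of the $k$ nearest arms never exceed $2d$. ∎

For $\ell_1$ and $\ell_2$ this has the form of the main theorem of [1], with the distance itself in place of the sub-Gaussian parameter.

### B. Approximate nearest neighbors

When all arms have the same budget, the index can be made nearly as small as the data.

**Theorem 3 (Near-linear index).** *Fix $\ell\in[d]$. There is a randomized index of $\tilde O(nd/\eta^2)$ words, built in time $\tilde O(nd^2/\eta^2)$, with the following property. For each fixed query, with probability at least $1-\delta$, it produces vectors $y_{1,\ell},\dots,y_{n,\ell}$ satisfying the inequalities of Theorem 1 in time $\tilde O(d+n\ell/\eta^2)$.*

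*Proof.* For each of the $\tilde O(1)$ rounds of Cover, draw in advance a pool of $P=\lceil d/\ell\rceil$ independent uniform elements of $[n]$. For each arm $i$ and pool entry $r$, store $D_{ir}^*(b)$ and its position. These decide membership in $\mathrm{Top}_b(D_{ir})$ in constant time. Also store $m+O(\Lambda)$ independent samples from that set, or the whole set if $b\le m$. This takes $\tilde O(nPm)$ words and $\tilde O(nP(d+m))$ time.

At query time, use the first $2L$ active pool entries as references. Given that they exist, they are independent and uniform over the active arms. Each stored sample is used at most once, so the previous analysis applies.

If there are too few, read every active arm in full and take $y_{i,\ell}=z_i$ for it. By Chernoff's bound, a round with more than $8\Lambda n/P$ active arms has too few with probability at most $e^{-\Lambda}$. Outside these events, the fallback costs at most $8\Lambda n\ell$ calls for each $b$. ∎

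Take $\ell=\Gamma(\Delta)+1$, or compute exactly if this exceeds $d$. All $n$ distances, and hence the nearest neighbor, are then approximated within $e^{(1+\eta)\Delta}$ in time $\tilde O(d+n(1+\Gamma(\Delta))/\eta^2)$, plus $n$ norm evaluations. In particular, time $\tilde O(n+d)$ suffices for any fixed factor above 3, in all symmetric norms at once.

## IV. The Lower Bound

**Theorem 4 (Lower bound).** *Fix a symmetric norm on $\mathbb R^d$, integers $1\le k<n$, and numbers $0<\Delta_{k+1}\le\dots\le\Delta_n<\infty$. There are coordinate metrics and a dataset with the following property. Suppose an algorithm, after unlimited preprocessing, handles every query whose gaps are at least these $\Delta_i$: with probability at least $3/4$ it returns the $k$ nearest neighbors within $Q$ calls. Then*
$$Q=\Omega\Big(\frac1{\log^3(2nd)}\sum_{i=k+1}^n\Gamma(\Delta_i)\Big).$$

The proof is in Appendix B. Its data points are equidistant in every coordinate, so the query's distances can vary independently within a factor of 3. On that range we turn any $\ell$-close pair into two distributions that take about $\ell$ calls to distinguish.

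Theorems 2 and 4 match for every norm and every sequence of gaps. The differences are logarithmic factors, the factor $1-\eta$ in the gaps, and the additive term $n+kd$, which also appears in [1].

## V. Discussions

### A. Scope of the lower bound

Theorem 4 counts calls to general coordinate metrics. Its proof also applies to real coordinates without an index: take $x_0=0$ and $x_i=z_i$. There it holds even if every coordinate-wise distance is known in advance within a factor of 3.

It does not bound the running time for real coordinates *with* an index. In that setting $2d$ calls determine all the distances, so counting calls cannot prove such a bound. Whether the time in Theorem 3 is optimal there remains open.

### B. Extensions

We have not optimized constants or logarithms, and we make no claim of practical speed. It would be useful to build the index in near-linear time, and to obtain the full gap-dependent bound of Theorem 2 in near-linear space.

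## VI. Conclusion

Additivity is not what makes bandit-based nearest neighbor search possible. Once the dataset is indexed, one family of Monte Carlo boxes serves every symmetric norm without distributional assumptions. Its error $\omega(\ell)$ is essentially the best attainable from coordinate-wise distance computations.

## Appendix A: Proof of Theorem 1

**Sampling error.** Let $X$ be a sum of independent $[0,1]$ variables with mean $\nu$. Its Chernoff exponent satisfies $x\ln(x/\nu)-x+\nu\ge(\sqrt x-\sqrt\nu)^2$. Hence $|\sqrt X-\sqrt\nu|\le\sqrt\Lambda$ except with probability $2e^{-\Lambda}$.

Condition on covers satisfying Lemma 2. Each sampled $\hat F_a(s)$ is unbiased and is a sum of independent terms in $[0,2^a/m]$. Only $d+1$ values of $s$ need to be considered. So with probability at least $1-\delta/2$, for all arms, budgets, $a$ and $s$,
$$\Big|\sqrt{\hat F_a(s)}-\sqrt{F_a(s)}\Big|\le\sqrt{\tau_a}.$$

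Fix an arm and a budget, and write $F=F_z$ and $y=y_{i,\ell}$. The $a$-th summand in (4) lies between $F_a-4\sqrt{F_a\tau_a}$ and $F_a$. Together with (C2) this gives $G\le F$, and so $\|y\|\le\|z\|$. It also gives
$$F(s)-G(s)\le E(s):=4\sum_{a\in A(s)}\sqrt{F_a(s)\tau_a},$$
where $A(s)=\{a:\tau_a>0,\ s<3t_{a-1}\}\subseteq[L]$.

For $a\in A(s)$ put $H_a(s)=G(s)-G(3t_{a-1})$. Then
$$F_a(s)\le F(s)-F(3t_{a-1})\le H_a(s)+E(s).$$
Substitute this into the definition of $E$, and use $4\sqrt E\sum\sqrt{\tau_a}\le E/2+8L\sum\tau_a$. We obtain
$$F(s)-G(s)\le\sum_{a\in A(s)}e_a(s),\qquad e_a(s)=8\sqrt{H_a(s)\tau_a}+16L\tau_a.\tag{5}$$

Now fix $a$ with $\tau_a>0$, so that $2^a>m$. Write
$$t=t_{a-1},\qquad R=2^{a-5},\qquad B=\Big\lfloor\frac R{16L\ell}\Big\rfloor\ge\frac{2^a}{2^{10}L\ell}.$$
By (4), the first $R$ entries of the decreasing vector $y$ are at least $t$. By the choice of $m$,
$$\tau_a\le\frac{\eta^22^a}{2^{18}L^2\ell}\le\frac B{256L}.\tag{6}$$
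Call a level $s\in[0,3t)$ *dense for $a$* if $G(s)>R/4$, and *sparse for $a$* otherwise.

**Dense levels.** Here $2^a<2^7G(s)$ and $H_a(s)\le G(s)$. Thus (6) gives
$$e_a(s)\le\Big(\frac8{2^{11/2}}+\frac{16}{2^{11}}\Big)\frac{\eta G(s)}{L\sqrt\ell}\le\frac{\eta G(s)}{3L\sqrt\ell}.\tag{7}$$

**Sparse levels.** If there are any, they form an interval $[s_0,3t)$ with $s_0\ge t>0$, and $G(3t)\le R/4$. Take the positions $j\in(G(3t),R]$ with $j\equiv a\pmod L$. Divide them into $B$ blocks by their residue modulo $LB$. Their entries lie in $[t,3t]$, and blocks belonging to different $a$ are disjoint.

Let $x=R/(4LB)\ge4\ell$. Each block $S$ has size $N\ge3x-1\ge11\ell$. At a sparse level, its counting function $F_S$ satisfies
$$\Big\lfloor\frac{H_a(s)}{LB}\Big\rfloor\le F_S(s)\le x+1\le\frac N2.$$
Raise the entries of the block so that the counting function becomes
$$F'_S(s)=\begin{cases}0&s\ge3t,\\ F_S(s)+1+\lfloor\sqrt{F_S(s)}\rfloor&s_0\le s<3t,\\ \max\{F_S(s),F'_S(s_0)\}&s<s_0.\end{cases}$$
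This function is nonincreasing, right-continuous, at most $N$, and equal to $N$ below $t$. So the new entries lie in $[t,3t]$.

We check condition 3 of closeness. At a sparse level, $F'_S\le(\sqrt{F_S}+1)^2$. Since $N\ge8$, also
$$F'_S-F_S\le1+\sqrt{N/2}\le2\sqrt{N-F_S}-1,$$
which is the second required inequality. Below $s_0$, the two counts are either equal or both lie in $[F_S(s_0),F'_S(s_0)]$, so the condition holds there too.

At each sparse level, these $B$ blocks together increase the count by at least
$$B\Big(1+\Big\lfloor\sqrt{H_a(s)/(LB)}\Big\rfloor\Big)\ge\max\Big\{B,\sqrt{H_a(s)B/L}\Big\}\ge e_a(s).\tag{8}$$
The last step holds because (6) gives $e_a\le\frac12\sqrt{H_aB/L}+B/16$.

**Conclusion.** Raising the blocks for all $a$ produces a vector $y'$ that is $\ell$-close to $y$ and has $F_{y'}\ge G$. By (5), (7) and (8),
$$F\le\Big(1+\frac\eta{3\sqrt\ell}\Big)F_{y'}.$$
By (2) and Lemma 1, $\|z\|\le e^{\eta\omega(\ell)}\|y'\|\le e^{(1+\eta)\omega(\ell)}\|y\|$. ∎

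## Appendix B: Proof of Theorem 4

We first treat $k=1$ with all gaps equal to $\Delta$. Suppose $\ell=\Gamma(\Delta)\ge1$, and choose $\ell$-close vectors with $\|z'\|>e^\Delta\|z\|$.

**The dataset.** Put $u_j=\sigma_S$ for $j$ in a block $S$, and $u_j=z_j$ elsewhere. If $u_j=0$, the $j$-th coordinate space is a single point. Otherwise it contains $n$ data symbols and a query symbol for each $\xi\in[u_j,3u_j]^n$. The distance from $\xi$ to the $i$-th data symbol is $\xi_i$, and every other pair of distinct symbols is at distance $2u_j$.

Every triangle has one side $2u_j$ and its other sides in $[u_j,3u_j]$, so this is a metric. Let $x_i$ consist of the $i$-th data symbols. Every array with $z_{i,j}\in[u_j,3u_j]$ now arises from a query to this one dataset, so preprocessing reveals nothing about the array.

**Near and far rows.** Let $W$ have density $f(x)=\sin2x$ on $[0,\pi/2]$, so that $\mathbb P(W<x)=\sin^2x$ there. Put $\Lambda_0=\ln(40nd)$. For a block $S$ of size $N$, define
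$$\phi(s)=\arcsin\sqrt{F_{z_S}(s)/N},\qquad\kappa=(\sqrt{\Lambda_0}+3)/\sqrt N,$$
$$g(x)=\inf\{s\in[\sigma_S,3\sigma_S]:\phi(s)\le x\},\qquad\inf\emptyset=3\sigma_S.$$
For $s\in[\sigma_S,3\sigma_S)$, we have $g(x)>s$ exactly when $x<\phi(s)$.

In a *near* row, the entries in $S$ are independent copies of $g(W+\kappa)$. In a *far* row they are independent copies of $g(W-\kappa)$. Blocks are independent, and outside the blocks both rows equal $z$. The number of entries of $S$ above $s$ is binomial with parameter $\sin^2(\phi(s)-\kappa)$ or $\sin^2(\phi(s)+\kappa)$ respectively, with the angle clipped to $[0,\pi/2]$.

For angles $\alpha,\alpha'$ in this interval, Jensen's inequality bounds the binary relative entropy:
$$\mathrm{kl}(\sin^2\alpha,\sin^2\alpha')\ge-2\ln\cos(\alpha-\alpha')\ge(\alpha-\alpha')^2.$$
By Chernoff's bound, the empirical angle deviates by more than $\sqrt{\Lambda_0/N}$ in a given direction with probability at most $e^{-\Lambda_0}$. When the angle is clipped, the count is exactly $0$ or $N$.

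By condition 3, the unit vectors $(\sqrt{F/N},\sqrt{1-F/N})$ for $z_S$ and $z'_S$ are within distance $\sqrt{2/N}$. Their angles therefore differ by at most $3/\sqrt N$. Also, $\phi$ takes at most $2N$ values. Hence, except with probability $2de^{-\Lambda_0}=1/(20n)$, a near row has counting function at most $F_z$. With the same exceptional probability, a far row has counting function at least $F_{z'}$.

Let $\mathbb P_0$ make all rows independently far, and let $\mathbb P_i$ make row $i$ near instead. Under $\mathbb P_i$, with probability at least $0.95$, point $i$ is the nearest neighbor and all gaps exceed $\Delta$.

**Information in one call.** The Hellinger affinity of $W+\kappa$ and $W-\kappa$ is
$$1-\tfrac12\int\big(\sqrt{f(x+\kappa)}-\sqrt{f(x-\kappa)}\big)^2dx.$$
Points within $2\kappa$ of $\{0,\pi/2\}$ contribute $O(\kappa^2)$ to the integral. At an interior point at distance $v\ge2\kappa$ from this set, the integrand is $O(\kappa^2/v)$, because $((\sqrt f)')^2\le1/f$. Since $\kappa\ge d^{-1/2}$, the integral is $O(\kappa^2\log2d)$.

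Applying $g$ cannot decrease affinity. So the near and far laws of every entry have affinity at least $1-\beta$, for some $\beta\le1$ with $\beta=O(\log^2(2nd)/\ell)$.

Consider a procedure making at most $T$ calls to row $i$, and fix its random bits. The entries are independent, and the other rows have the same law under $\mathbb P_0$ and $\mathbb P_i$. Induction on the decision tree shows that the two laws of the transcript have affinity at least $(1-\beta)^{\lfloor T\rfloor}$. Their total variation distance is thus at most $\sqrt{2T\beta}$. This bound persists after averaging over the random bits.

**Summing over the rows.** Stop the algorithm after $Q$ calls on every input, and let $T=10Q/n$. Let $\mathcal E_i$ be the event that it makes at most $T$ calls to row $i$ and does not output $i$. In any run, at most one row is output and at most $n/10$ rows receive more than $T$ calls. Since $n\ge2$, some $i$ has $\mathbb P_0(\mathcal E_i)\ge0.4$.

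Correctness gives $\mathbb P_i(\mathcal E_i)\le0.25+0.05$. The event can be decided with at most $T$ calls to row $i$, so $\sqrt{2T\beta}\ge0.1$. Therefore
$$Q=\Omega\big(n\Gamma(\Delta)/\log^2(2nd)\big).\tag{9}$$

**General $k$ and gaps.** Choose $a>k$ maximizing $(a-k)\Gamma(\Delta_a)$. Then
$$\sum_{i>k}\Gamma(\Delta_i)\le(1+\ln n)(a-k)\Gamma(\Delta_a).$$
Use the construction above with $a$ points and $\Delta=\Delta_a$. Fix $k-1$ of the rows to equal $u$, and draw the other $a-k+1\ge2$ as before. Place each of the remaining $n-a$ points at distance $4e^{\Delta_n}u_j$ from every other symbol in coordinate $j$.

On the same event of probability at least $0.95$, the $k$ nearest neighbors are the fixed rows and the near row, and the $i$-th gap is at least $\Delta_i$. Applying (9) to the random rows proves the theorem. ∎

## Appendix C: Proof of Proposition 1

Let $z,z'$ be $\ell$-close, and let $v$ have one entry $3\sigma_S$ for each block. A block changes the count at level $s$ only if $3\sigma_S>s$. The Euclidean triangle inequality over the blocks gives
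$$\sqrt{F_{z'}}\le\sqrt{F_z}+\sqrt{F_v}.\tag{10}$$
Up to order, $z$ dominates $(v/3)^{\oplus\ell}$, so $\|v\|\le3\psi(\ell)\|z\|$.

For lower bounds we use *standard blocks*. These have $\ell$ entries in $\{1,3\}$, and the number of 3's changes from $r^2$ to $(r+1)^2$. Condition 3 holds if $r^2+(r+1)^2\le\ell$, and in particular if $r^2\le\ell/8$.

**(d)** By (10), $F_{z'}\le(1+\epsilon)F_z+(1+1/\epsilon)F_v$ for all $\epsilon>0$. Applying (2) and optimizing $\epsilon$ gives $\sqrt{\|z'\|}\le\sqrt{\|z\|}+\sqrt{\|v\|}$. Thus $\omega\le2\sqrt{3\psi}$.

Recall that $\mathrm{mmc}$ is the largest ratio, over $N\le d$, of the maximum to the median of the norm on the Euclidean unit sphere of $\mathbb R^N$. Let $\varphi(a)$ be the norm of a vector of $a$ ones. For $N=a\ell$, the maximum is at least $\varphi(a)/\sqrt a$. The median is $O(\varphi(N)\sqrt{\log(2d)/N})$, by the usual bound on the largest entry of a random unit vector. Hence
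$$\varphi(a)/\varphi(a\ell)=O\big(\mathrm{mmc}\sqrt{\log(2d)/\ell}\big).$$
In any $u\ge0$, the entries below $\|u\|_\infty/(2d)$ contribute at most half the norm. The others fall into $O(\log2d)$ dyadic levels, so $\|u\|=O(\log2d)\,u^*(a)\varphi(a)$ for some $a$. Since $\|u^{\oplus\ell}\|\ge u^*(a)\varphi(a\ell)$, we get $\psi(\ell)=O(\mathrm{mmc}\cdot\log^{3/2}(2d)/\sqrt\ell)$. The bound on $\Gamma$ follows.

**(a)** In each block,
$$\|z_S\|_p^p=|S|\sigma_S^p+\int_{\sigma_S}^{3\sigma_S}ps^{p-1}F_{z_S}(s)\,ds,$$
and likewise for $z'_S$. Minkowski's inequality gives
$$\|z'_S\|_p^{p/2}\le\|z_S\|_p^{p/2}+(3\sigma_S)^{p/2}\le\big(1+\sqrt{3^p/\ell}\big)\|z_S\|_p^{p/2}.$$
Squaring and summing proves the upper bound.

For the lower bound, let $x=\sqrt{(3^p-1)/\ell}$. Use one standard block with $r=\lfloor1/(2x)\rfloor$, and zeros elsewhere. Then
$$e^{p\omega}\ge\frac{1+x^2(r+1)^2}{1+x^2r^2}=1+\Omega(x+x^2),$$
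so $e^{p\omega/2}-1=\Omega(x)$. For $\ell_\infty$, take $r=0$.

**(b)** We have $\|u\|\le\|u\|_1=\|u^{\oplus\ell}\|_1/\ell\le\frac d{h\ell}\|u^{\oplus\ell}\|$. Part (d) and Lemma 1 give the upper bound.

For the lower bound, use $B=\lfloor d/\ell\rfloor$ standard blocks with $r=\lfloor\sqrt{h/(16B)}\rfloor$, and ones elsewhere. The norm changes from $h+2Br^2\le9h/8$ to $h+2\big(h\wedge B(r+1)^2\big)$. The increase is $\Omega(h\wedge\sqrt{hB})$.

**(c)** Since $q\ge2$, (10) gives $F_{z'}^{1/q}\le F_z^{1/q}+F_v^{1/q}$. As $\psi(\ell)=\ell^{-1/q}$, we obtain $\|z'\|\le(1+3\ell^{-1/q})\|z\|$. One standard block with $r=0$, and zeros elsewhere, attains the ratio $1+2\ell^{-1/q}$. ∎
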